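# Best Arm Identification in Piecewise Stationary Linear Bandits without an Upper Bound on the Segment Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

In the piecewise stationary linear bandit (PSLB) model of Hou, Tan and Zhong, a context is resampled at hidden changepoints, and arms are ranked by their mean return over contexts. Their stopping rules use a known upper bound $L_{\max}$ on the segment lengths. We show that this bound is unnecessary whenever the environment is not stationary, and we determine the cost of doing without it. Our algorithm, *Self-Certifying $\varepsilon$-Best Arm Identification* (SCεBAI), is $(\varepsilon,\delta)$-PAC however long the segments are. It needs neither the number of contexts nor any separation between them. For segments of unknown length $L$ and context variance $\sigma^2$, when context fluctuations dominate the noise, the minimax sample complexity is
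$$\tilde\Theta\left(L\Big(\frac{\sigma^2}{\varepsilon^2}+\frac1{\varepsilon^{3/2}}+\frac1{\sigma^2\sqrt\varepsilon}\Big)\ln\frac1\delta\right).$$
Not knowing $L_{\max}$ therefore costs only a logarithm when $\sigma^2\ge\sqrt\varepsilon$, and a polynomial factor well below this threshold. Nearly stationary environments become the hardest ones.

## 1 Introduction

In fixed-confidence *best arm identification* (BAI), an agent pulls arms until it can name a nearly best one with probability $1-\delta$. In the PSLB model [1], returns depend on a context, such as the state of a market, which is redrawn from an unknown distribution at unknown times. To stop, the agent must be sure that it has lived through many draws.

In [1] this assurance is an input: no segment is longer than $L_{\max}$. The bound enters the confidence radii, and its misspecification is examined experimentally. However, an agent may have no way to bound how long a market regime can last. We therefore ask:

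*Can the returns themselves certify that enough contexts have been drawn, and how long does this take?*

Counting detected changes does not settle the question. A redraw may repeat the old context or move it by less than the noise. A long quiet stretch may thus contain many draws or only one.

**Main Contributions.** Our **first** contribution is an algorithm that is correct for all context distributions and arbitrarily long segments (Theorem 3.2). It only needs to know that segments last at least two steps. Its leading term is, up to logarithms, no larger than the corresponding terms of [1]. Its additional term grows like the inverse gap to the power $3/2$.

**Secondly,** we prove a lower bound whose alternative instances change the context distribution and the changepoints together (Theorem 4.1). It holds even with two known contexts and no noise.

**Thirdly,** we show that the two bounds match up to a logarithm when context fluctuations dominate the noise (Corollary 5.1). They also match on a noisy family where the complexity rises from $\varepsilon^{-2}$ to as much as $\varepsilon^{-5/2}$.

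**Related work.** The closest work is [1], from which we take the model, the G-optimal sampling rule [2, 3] and the linear estimator. Its lower bound keeps the changepoints fixed, so it cannot capture the cost studied here. Other work on non-stationary BAI considers a fixed budget [4, 5], or fixed gaps under a common adversarial shift [6].

For Markov chains, Hsu, Kontorovich and Szepesvári [7] construct fully empirical confidence intervals for the mixing time, and show that rare states obstruct this task. Their chain is finite, reversible, time-homogeneous and observed. Empirical concentration has also been studied under mixing or contraction conditions [8, 9]. Our changepoints are arbitrary, so no mixing condition is available.

Several ingredients have precedents. Comparing the two halves of a block resembles convergence diagnostics for simulation [10]. One of our statistics is a weighted collision count, as in uniformity testing [11, 12], and our lower bound uses the mixture method of that literature. Combining short lags to cancel the effect of changepoints is used in variance estimation [13].

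## 2 Problem Setup

The arm set $\mathcal X\subset\mathbb R^d$ has $K\ge2$ elements and spans $\mathbb R^d$. The changepoints $1=c_1<c_2<\cdots$ are deterministic and unknown. At each one, a context is drawn independently from an unknown distribution $P_\theta$ and held until the next. We assume $|x^\top\theta|\le1$ for all arms and contexts. The support of $P_\theta$ may be infinite.

At time $t$ the context is $\theta_t$. The agent pulls $x_t$ and observes $Y_t=x_t^\top\theta_t+\eta_t$. Given the entire context sequence, the past and $x_t$, the noise $\eta_t$ has a zero-mean law on $[-1,1]$ that depends only on $(x_t,\theta_t)$.

The agent knows an integer $L_{\min}\ge2$ with $c_{i+1}-c_i\ge L_{\min}$ for all $i$. It does **not** know $L_{\max}:=\sup_i(c_{i+1}-c_i)\le\infty$.

Let $\mu_x=\mathbb E[x^\top\theta]$, let $x^*$ maximize $\mu_x$, and let $\Delta_x=\mu_{x^*}-\mu_x$. For $\varepsilon,\delta\in(0,1)$, an algorithm with stopping time $\tau$ and output $\hat x$ is *$(\varepsilon,\delta)$-PAC* if
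$$\mathbb P[\tau<\infty,\ \Delta_{\hat x}>\varepsilon]\le\delta$$
on every such instance. We write
$$\sigma^2=\max_{x\in\mathcal X}\operatorname{Var}(x^\top\theta),\qquad \sigma_x^2=\operatorname{Var}\big((x^*-x)^\top\theta\big)\le4\sigma^2,$$
$$r_x=\Delta_x+\varepsilon,\qquad D=d+d^2/L_{\min}.$$
The Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive universal constants that may change from line to line. They never depend on the design constant $C_0$ introduced below.

## 3 Algorithm

All arms are drawn independently from the G-optimal allocation $\lambda^*$. The matrix $A=\sum_x\lambda^*_xxx^\top$ satisfies $x^\top A^{-1}x\le d$ for all arms [2].

### 3.1 Estimating Squared Returns across Changepoints

The mean of one segment can agree with the mean of $P_\theta$. If $\sigma>0$, its first and second moments cannot both agree. To exploit this, we need unbiased estimates of squared returns.

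Let $h=\lfloor(L_{\min}+1)/3\rfloor$. A *slot* consists of three consecutive windows of $h$ steps. Let $z$ be an arm or half the difference of two arms, and let $a\in[-1,1]$. Denote by $W_-,W_0,W_+$ the averages of $z^\top A^{-1}x_tY_t-a$ over the three windows, and set
$$W^{(2)}=W_-W_0+W_0W_+-W_-W_+ .$$

**Lemma 3.1.** *Condition on the contexts. The means of $W_0$ and $W^{(2)}$ are the averages over the middle window of $z^\top\theta_t-a$ and $(z^\top\theta_t-a)^2$, respectively. When these estimates are averaged over disjoint slots of total length $s$, their errors have second moments at most $Cd/s$ and $CD/s$. If $s\ge D$, both errors have fourth moments at most $C(D/s)^2$.*

### 3.2 Self-Certifying $\varepsilon$-Best Arm Identification

A *hypothesis* specifies:

- two arms $x,x'$ to be compared, and a witness arm $z$;
- guessed means $a_1,a_2\in[-1,1]$ and guessed variances $0\le b\le g\le1$, with $g>0$;
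- positive integers $M,J,\ell$, with $J$ even and $\ell$ a multiple of $3h$.

It defines a function $f=(f_1,\dots,f_4)$ of the context by
$$f_1=\tfrac12(x'-x)^\top\theta-a_1,\quad f_2=f_1^2-b,\quad f_3=z^\top\theta-a_2,\quad f_4=f_3^2-g .$$
Correct guesses make $\bar f:=\mathbb Ef(\theta)$ vanish. Put
$$\bar g=\max\{g,1/M\},\qquad v=\frac{g^2}{\bar g\sqrt M}=\min\Big\{\frac g{\sqrt M},\ g^2\sqrt M\Big\}. \tag{3.1}$$
For a large universal constant $C_0$, the hypothesis is *admissible* if
$$J\ge C_0\,g/v\qquad\text{and}\qquad J\ell\ge C_0(D/v+dM). \tag{3.2}$$

A *frame* consists of $M$ consecutive *blocks*. A block consists of $J$ *cells* of $\ell$ steps, each followed by $\ell$ unused steps. Cells are divided into slots. Let $y_{kj}\in\mathbb R^4$ be the average of $f(\theta_t)$ over the middle windows of cell $j$ in block $k$. Lemma 3.1 provides a conditionally unbiased estimate $\hat y_{kj}$.

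For any array $y$, let $u_k$ and $u_k'$ be the averages of $y_{kj}$ over the first and the last $J/2$ cells of block $k$. Define
$$\gamma_{kj}=y_{kj,4}+g,\quad V_k=\frac1J\sum_j\gamma_{kj},\quad Q=\frac1{J^2}\sum_k\sum_{j\ne j'}\gamma_{kj}\gamma_{kj'},\quad \Pi_k=\langle u_k,u_k'\rangle .$$
With the norm $\|\xi\|_*=|\sum_k\xi_k|+(\sum_k\xi_k^2)^{1/2}$, let $S(y)$ be the largest of
$$S_1=8\Big(\frac{\sum_k(|u_k|^2+|u_k'|^2)}{Mv}\Big)^{1/2},\qquad S_2=\frac{4|\sum_k(V_k-g)|}{Mg},\qquad S_3=\frac{|Q|}{4Mg^2},$$
$$S_4=\frac{\max_k\max\{|u_k|,|u_k'|\}}{\sqrt{\bar g}},\qquad S_5=\frac{\|\Pi\|_*}{\bar g},\qquad S_6=\|(u_{k,1})_k\|_* .$$
The frame *passes* if $S(\hat y)\le1$. The statistics have three purposes.

(i) *Spread* ($S_1,S_2,S_3$). The witness fluctuates, and its fluctuations are not concentrated in a few blocks. This certifies that a constant fraction of the blocks contain changepoints.

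(ii) *Homogeneity* ($S_4,S_5$). The two halves of a block are nearly uncorrelated. This limits the contribution of blocks without changepoints.

(iii) *Estimation* ($S_6$). The guessed gap agrees with the data.

Below, $C_*$ is the universal constant of Proposition C.1.

> **Algorithm 1: SCεBAI.** Input: $\mathcal X,L_{\min},\varepsilon,\delta$.
>
> Sample arms from $\lambda^*$. At each time $t=2,4,8,\dots$:
>
> 1. Set $n_t=\lceil1000\ln(Kt/\delta)\rceil$. List all admissible hypotheses with $a_1,a_2,b,g\in t^{-1}\mathbb Z$ and $2MJ\ell\,n_t\le t$.
> 2. *Confirm* a hypothesis if more than half of its first $n_t$ frames pass.
> 3. Stop and recommend $x$ if, for every $x'\ne x$, some confirmed hypothesis for $(x,x')$ has $2(a_1+C_*/M)\le\varepsilon$.

#### 3.2.1 Theoretical guarantee of SCεBAI

**Theorem 3.2.** *SCεBAI is $(\varepsilon,\delta)$-PAC. If $\sigma>0$ and $L_{\max}<\infty$, its sample complexity is at most $CH\ln(KH/\delta)$, both in expectation and with probability $1-\delta$, where*
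$$H=\max_{x\ne x^*}\Bigg[\underbrace{\frac{d+L_{\max}\sigma_x^2}{r_x^2}}_{\text{estimation}}+\underbrace{\Big(L_{\max}+\frac D{\sigma^2}\Big)\Big(\frac1{r_x^{3/2}}+\frac1{\sigma^2r_x^{1/2}}\Big)}_{\text{certification}}\Bigg].$$

For contexts $\theta^*_j$ with probabilities $p_j$, the upper bound of [1] has, in place of $\sigma_x^2$,
$$\bar H=\Big(\sum_j\sqrt{\min\{16p_j,1/4\}}\,\big|(x^*-x)^\top\theta_j^*+\varepsilon\big|\Big)^2\ge\frac{\sigma_x^2}4 .$$
Thus the estimation term loses nothing. The certification term is of lower order as the gaps shrink with $\sigma$ fixed. An agent that simply sets $L_{\min}=2$ affects only the certification term.

## 4 Lower Bound on the Sample Complexity

**Example 1.** The instance $\Lambda_{q,L}$ has $d=1$, arms $\pm1$, and segments of length exactly $L$. Its context is
$$\theta=\tfrac14(I-q)-\varepsilon,\qquad I\sim\mathrm{Bern}(q).$$
Here $\sigma^2=q(1-q)/16$, and $-1$ is the only $\varepsilon$-best arm. Returns are either *noiseless* or *binary*, that is, in $\{\pm1/2\}$.

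**Theorem 4.1.** *There are universal $c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, $\delta\le1/100$ and $0<q\le1/4$. Consider any $(\varepsilon,\delta)$-PAC algorithm, which may be told the two context vectors and $L_{\min}=L$. On $\Lambda_{q,L}$, with probability at least $1/2$:*

*(a) with noiseless returns,*
$$\tau\ge cL\Big(\frac q{\varepsilon^2}+\frac1{\varepsilon^{3/2}}+\frac1{q\sqrt\varepsilon}\Big)\ln\frac1\delta;$$

*(b) with binary returns, $L=2$ and $8\varepsilon\le q\le\sqrt{8\varepsilon}$,*
$$\tau\ge\frac c{q\,\varepsilon^{3/2}}\ln\frac1\delta .$$

The alternatives make the rare context more likely. They compensate with a few long segments that happen to draw the common context. The observed frequency of the rare context is then unchanged, and only its clustering reveals the difference.

**Remark 4.2.** The proof also shows that on the stationary instance $\Lambda_{0,L}$, an $(\varepsilon,\delta)$-PAC algorithm stops with probability at most $3\delta$. So Theorem 3.2 needs $\sigma>0$. It also needs $L_{\min}\ge2$, because $\Lambda_{q,1}$ and $\Lambda_{0,1}$ generate binary returns with the same law.

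## 5 On the Optimality of SCεBAI

**Corollary 5.1.** *Let $\varepsilon\le\varepsilon_0$, $\delta\le1/100$ and $2/L\le s\le1/100$. Over instances with $L_{\max}\le L$, $\sigma^2=s$ and $D\le Ls$, the smallest worst-case expected sample complexity of an $(\varepsilon,\delta)$-PAC algorithm is*
$$\tilde\Theta\left(L\Big(\frac s{\varepsilon^2}+\frac1{\varepsilon^{3/2}}+\frac1{s\sqrt\varepsilon}\Big)\ln\frac1\delta\right).$$
*The tilde only replaces $\ln(1/\delta)$ by $\ln(KL/(\varepsilon\delta))$ in the upper bound. SCεBAI attains this rate without knowing $L$ or $s$.*

*Proof.* Apply Theorem 3.2 with $r_x\ge\varepsilon$, $\sigma_x^2\le4s$ and $d\le D\le Ls$. Apply Theorem 4.1(a) with $q(1-q)=16s$; that instance has $D\le2$. ∎

The table compares the two settings on the noiseless $\Lambda_{q,L}$, with $L$ also large enough for the distinguishability condition of [1]. Entries are in units of $L\ln(1/\delta)$, up to logarithms.

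| Regime | $L_{\max}$ known (upper bound of [1]) | $L_{\max}$ unknown (tight) |
|---|---|---|
| $\sigma^2\ge\sqrt\varepsilon$ | $\sigma^2/\varepsilon^2$ | $\sigma^2/\varepsilon^2$ |
| $\varepsilon\le\sigma^2\le\sqrt\varepsilon$ | $\sigma^2/\varepsilon^2$ | $\varepsilon^{-3/2}$ |
| $\sigma^2\le\varepsilon$ | $1/\varepsilon$ | $1/(\sigma^2\sqrt\varepsilon)$ |

The factor $1/\sigma^2$ multiplying $D$ is also necessary. On the instances of Theorem 4.1(b) we have $H\le C/(q\varepsilon^{3/2})$, so the bounds match again. At $q=8\varepsilon$ the complexity is $\tilde\Theta(\varepsilon^{-5/2})$, whereas the naive algorithm of [1], given $L_{\max}$, needs $\tilde O(\varepsilon^{-2})$ samples.

## 6 Conclusion and Future Work

A non-stationary PSLB instance supplies its own evidence that enough contexts have been drawn. We have determined how long it takes to gather this evidence when context fluctuations dominate the noise. The optimal dependence on $d$ and $L_{\min}$ outside that regime remains open, as does the use of adaptive allocations.

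# Appendices

Appendix A states the limitations. Appendix B controls the observation noise. Appendices C and D treat false and accurate hypotheses. Appendices E and F prove Theorems 3.2 and 4.1.

## A Limitations

The running time of SCεBAI is polynomial in $K$ and $\tau$, but its constants are large, and we make no claim of practical efficiency. Our optimality statements cover only the instance classes of Section 5.

## B Auxiliary Results

**Proof of Lemma 3.1.** Since $3h\le L_{\min}+1$, a slot meets at most two segments. Given the contexts, $W_-,W_0,W_+$ are independent. Their means $w_-,w_0,w_+$ are the window averages of $z^\top\theta_t-a$.

If the middle window and one of its neighbours lie in a single segment, then $w_-w_0+w_0w_+-w_-w_+=w_0^2$, as required. Otherwise the changepoint splits the middle window in proportions $p$ and $1-p$. Then $w_0=pw_-+(1-p)w_+$, and
$$(w_-+w_+)w_0-w_-w_+=pw_-^2+(1-p)w_+^2 ,$$
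which is again the required average.

The variable $z^\top A^{-1}x_tY_t$ is bounded by $2d$ and has second moment at most $4d$. With $\nu=d/h$, each window error therefore has second moment at most $C\nu$ and fourth moment at most $C(\nu^2+\nu^3)$.

The error of $W^{(2)}$ is a combination, with bounded coefficients, of window errors and products of two distinct window errors. With $w=\nu+\nu^2\le4D/h$, its second and fourth moments are at most $Cw$ and $C(w^2+w^3)$. Averaging $n=s/(3h)$ independent slots gives $Cw/n$ and $C((w/n)^2+(w/n)^3)$. The same bounds hold for $W_0$ with $\nu$ in place of $w$. ∎

**Lemma B.1.** *Let $y$ be a deterministic array and $0<\kappa\le1$. Let $\zeta_{kj}$ be independent centered vectors with $\mathbb E|\zeta_{kj}|^2\le\kappa Jv$ and $\mathbb E\zeta_{kj,1}^2\le\kappa J/M$. Then*
$$\mathbb E|S_i(y+\zeta)-S_i(y)|^2\le C\kappa$$
*for $i=1,2,6$. If $S_1(y)\le2$ and $y$ has all $\gamma_{kj}\ge0$, this also holds for $i=3,5$.*

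*Proof.* The perturbations of $u_k$ and $u_k'$ have second moments at most $2\kappa v$, and at most $2\kappa/M$ in the first coordinate. Independent centered variables satisfy $\mathbb E\|\xi\|_*^2\le4\sum_k\mathbb E\xi_k^2$. The cases $i=1,6$ now follow from the triangle inequality. For $i=2$, the perturbation of $\sum_kV_k$ has variance at most $\kappa Mv\le\kappa M^2g^2$.

If $S_1(y)\le2$, then by (3.1)
$$\sum_k(|u_k|^2+|u'_k|^2)\le\frac{Mv}{16},\qquad\sum_kV_k^2\le2Mg^2+\frac{Mv}{16}\le3g^2M^{3/2}. \tag{B.1}$$
The perturbation of $Q$ is centered, and its linear and quadratic parts are uncorrelated. Since $0\le\sum_{j'\ne j}\gamma_{kj'}\le JV_k$, its variance is at most
$$4\kappa v\sum_kV_k^2+2M\kappa^2v^2\le C\kappa M^2g^4 .$$
The perturbations of the $\Pi_k$ are independent and centered. Their variances sum to at most
$$C\sum_k\big(\kappa v(|u_k|^2+|u_k'|^2)+\kappa^2v^2\big)\le C\kappa Mv^2\le C\kappa\bar g^2 .\qquad∎$$

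From now on, $y$ denotes the true array of a frame. Its $\gamma_{kj}$ are averages of $f_3^2$, so they lie in $[0,4]$.

**Lemma B.2.** *Let $C_0$ be large enough, fix an admissible hypothesis, and condition on the contexts. If $S(y)\le1/2$, the frame passes with probability at least $19/20$. If $S(y)>2$, it passes with probability at most $1/20$.*

*Proof.* By Lemma 3.1 and (3.2), Lemma B.1 applies to $\zeta=\hat y-y$ with $\kappa=C/C_0$. If $S_1(y)>2$, the case $i=1$ and Markov's inequality suffice.

Otherwise Lemma B.1 covers every $i\ne4$. The fourth moment bound and a union bound give
$$\mathbb P\big[|S_4(\hat y)-S_4(y)|>1/2\big]\le\frac{CM}{\bar g^2}\Big(\frac D{J\ell}\Big)^2\le\frac C{C_0^2}.$$
Hence $|S(\hat y)-S(y)|\le1/2$ with probability at least $1-C/C_0$. ∎

We also use the bound
$$\mathbb E|f|^2\le12(g+|\bar f|). \tag{B.2}$$
Indeed, $\mathbb Ef_1^2=\bar f_2+b\le|\bar f|+g$ and $f_2^2\le4f_1^2+g$, and likewise for $f_3,f_4$.

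Finally, *Harris's inequality* states that two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance [14].

## C Analysis of SCεBAI: False Hypotheses

**Proposition C.1.** *There is a universal $C_*$ such that, for $C_0$ large enough, the following holds for every instance, admissible hypothesis and frame. If $\mathbb P[S(y)\le2]\ge1/20$, then $|\bar f_1|\le C_*/M$.*

*Proof.* Let $\mathcal E=\{S(y)\le2\}$. Call a block *live* if it meets at least two segments, and *frozen* otherwise. The sets $\mathcal L$ and $\mathcal F$ of live and frozen blocks are deterministic. Put $m=|\mathcal L|$.

Two blocks with a live block between them share no segment. So if $\xi_k$ depends only on the contexts of block $k$, then $\operatorname{Var}\sum_{\mathcal L}\xi_k\le3\sum_{\mathcal L}\mathbb E\xi_k^2$. This has two consequences.

**(F1)** *If $0\le\xi_k\le B$ always, and $\sum_{\mathcal L}\xi_k\le s$ on $\mathcal E$, then $\sum_{\mathcal L}\mathbb E\xi_k\le2s+240B$.*

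Indeed, if $\lambda=\sum_{\mathcal L}\mathbb E\xi_k>2s$, Chebyshev's inequality gives $1/20\le\mathbb P[\mathcal E]\le12B/\lambda$.

**(F2)** *If $|\xi_k|\le B$ always, and $\sum_{\mathcal L}\xi_k^2\le B^2$ on $\mathcal E$, then $|\sum_{\mathcal L}(\xi_k-\mathbb E\xi_k)|\le CB$ with probability at least $0.99$.*

This follows from (F1) applied to $\xi_k^2$, and Chebyshev's inequality.

**Step 1: Many blocks are live.** On a frozen block, $V_k=u_{k,3}^2$. On $\mathcal E$, the bound $S_2\le2$ and (B.1) therefore give
$$\tfrac7{16}Mg\le\sum_{\mathcal L}V_k\le\tfrac32Mg. \tag{C.1}$$
In particular $m\ge1$.

Let $\phi(s)=\min\{s,6g\sqrt M\}$. Since $\phi(s)\ge s-s^2/(24g\sqrt M)$, (B.1) and (C.1) give $\sum_{\mathcal L}\phi(V_k)\ge Mg/4$ on $\mathcal E$. With $e_k=\mathbb E\phi(V_k)$, it follows that
$$\sum_{\mathcal L}e_k\ge Mg/80 .$$

Let $\Gamma=\mathbb Ef_3^2$, the common mean of all $\gamma_{kj}$ and $V_k$. By (F1) and (C.1), $m\Gamma\le3Mg+960$. Admissibility gives $J\ge C_0\max\{1,1/(Mg)\}$. Hence $m\Gamma/J\le Mg/320$ for large $C_0$.

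Split $V_k=V_k^-+V_k^+$, where $V_k^-=J^{-1}\sum_{j\le j_k}\gamma_{kj}$ and $j_k\ge0$ is the least index with $\mathbb E\phi(V_k^-)\ge e_k/2$. One cell changes this expectation by at most $\Gamma/J$, and $\phi$ is subadditive. So $\mathbb E\phi(V_k^+)\ge e_k/2-\Gamma/J$.

Both parts are nondecreasing in the independent values of $f_3^2$ on the segments. For $\xi_k=\phi(V_k^-)\phi(V_k^+)$, the Harris and Cauchy–Schwarz inequalities give
$$\sum_{\mathcal L}\mathbb E\xi_k\ge\sum_{\mathcal L}\Big(\frac{e_k}2-\frac\Gamma J\Big)_+^2\ge\frac1m\Big(\frac{Mg}{320}\Big)^2 .$$
On the other hand, $0\le\xi_k\le36Mg^2$ always, and $\sum_{\mathcal L}\xi_k\le Q/2\le4Mg^2$ on $\mathcal E$. By (F1), the left side is at most $CMg^2$. We conclude that
$$m\ge cM. \tag{C.2}$$

**Step 2: Frozen blocks contribute little.** Let $\psi$ clip each coordinate to $[-2\sqrt{\bar g},2\sqrt{\bar g}]$. Let $\pi_k$ be the probability that $\max\{|u_k|,|u_k'|\}>2\sqrt{\bar g}$. None of these events occurs on $\mathcal E$, so (F1) gives $\sum_{\mathcal L}\pi_k\le240$.

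Both $u_k$ and $u_k'$ have mean $\bar f$ and second moment at most $\mathbb E|f|^2$. Write $\mathbb E\psi(u_k)=\bar f-\beta_k$ and $\mathbb E\psi(u'_k)=\bar f-\beta'_k$. By Cauchy–Schwarz, $|\beta_k|^2$ and $|\beta'_k|^2$ are at most $\pi_k\mathbb E|f|^2$.

Now let $\xi_k=\langle\psi(u_k),\psi(u_k')\rangle$. Harris's inequality, applied in each coordinate, gives
$$\mathbb E\xi_k\ge\langle\bar f-\beta_k,\bar f-\beta_k'\rangle\ge\tfrac12\big(|\bar f|^2-|\beta_k|^2-|\beta_k'|^2\big)\ge\tfrac12|\bar f|^2-\pi_k\mathbb E|f|^2 .$$
The middle inequality is equivalent to $|\bar f-\beta_k-\beta'_k|^2\ge0$. Summing, and using (B.2) and (C.2),
$$\sum_{\mathcal L}\mathbb E\xi_k\ge\frac m2|\bar f|^2-C(g+|\bar f|)\ge-C\Big(g+\frac1m\Big)\ge-C\bar g .$$

We always have $|\xi_k|\le16\bar g$. On $\mathcal E$ we have $\xi_k=\Pi_k$ and $\|\Pi\|_*\le2\bar g$, so (F2) applies. On a frozen block, $\Pi_k=|u_k|^2$. Therefore, on $\mathcal E$ outside an event of probability $0.01$,
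$$\sum_{\mathcal F}|u_k|^2\le2\bar g-\sum_{\mathcal L}\xi_k\le C\bar g .$$

On a frozen block, $u_k=f(\theta)$ for a single context $\theta$. Either $f_3^2\le g/2$, in which case $|f_4|\ge g/2$, or $|f_3|>\sqrt{g/2}\ge g/2$. Thus $|u_k|\ge g/2$. It follows that
$$|u_k|\le2|u_k|^2/\bar g+1/M .$$
This uses $|u_k|\ge g/2$ when $\bar g=g$, and the AM–GM inequality when $\bar g=1/M$. On the same event, we obtain
$$\sum_{\mathcal F}|u_k|\le C. \tag{C.3}$$

**Step 3: The live blocks determine the mean.** By (C.3) and $S_6\le2$, we have $|\sum_{\mathcal L}u_{k,1}|\le C$ on that event. By (F2) with $B=2$, we have $|\sum_{\mathcal L}u_{k,1}-m\bar f_1|\le C$ outside another event of probability $0.01$.

Since $\mathbb P[\mathcal E]>0.02$, some outcome satisfies both inequalities. Hence $m|\bar f_1|\le C$, and (C.2) completes the proof. ∎

## D Analysis of SCεBAI: Accurate Hypotheses

**Proposition D.1.** *Let $C_0$ be large enough. Suppose that an admissible hypothesis satisfies*
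$$\ell\ge L_{\max},\qquad J\ge C_0M\operatorname{Var}f_1,\qquad|\bar f|\le\tfrac1{100}\min\{g,1/M\}.$$
*Then its frames pass independently, each with probability at least $0.9$.*

*Proof.* No segment meets two cells, so the cells are independent, and so are the frames.

Let $\bar y$ be the array with all entries equal to $\bar f$. Its $\gamma_{kj}$ equal $\mathbb Ef_3^2\ge0$. Since $\min\{g,1/M\}^2\le v$, substitution gives $S_3(\bar y)\le0.26$, $S_1(\bar y)\le0.12$, and $S_i(\bar y)\le0.04$ for the other $i$.

By (B.2) and (3.2), $\mathbb E|y_{kj}-\bar f|^2\le24g\le24Jv/C_0$. Also $\operatorname{Var}y_{kj,1}\le J/(C_0M)$. Lemma B.1, applied to $\bar y$ and $\zeta=y-\bar y$, shows that $S_i(y)\le1/2$ for all $i\ne4$ with probability at least $1-C/C_0$.

For $S_4$ we use the argument of [15]. A sum of independent centered terms, each bounded by $s$ and with total variance $w$, exceeds $3s$ in modulus with probability at most $(w/s^2)^2$. To see this, stop when a partial sum first exceeds $s$ in modulus. By Kolmogorov's inequality this happens with probability at most $w/s^2$. The stopped sum has modulus at most $2s$, so the independent remainder must exceed $s$, which has probability at most $w/s^2$.

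Take $s=\sqrt{\bar g}/20$. Each coordinate of $u_k-\bar f$ or $u_k'-\bar f$ has terms bounded by $16/J\le16/(C_0\sqrt M)\le s$. Its variance is at most $48v/C_0$. It therefore exceeds $3s$ in modulus with probability at most $C/(C_0^2M)$. A union bound over the $8M$ coordinates gives $S_4(y)\le1/2$ with probability at least $1-C/C_0^2$.

Thus $S(y)\le1/2$ with probability at least $19/20$, and Lemma B.2 completes the proof. ∎

## E Upper Bound of SCεBAI: Proof of Theorem 3.2

**Part I: Correctness.** Fix a time $t$ and a listed hypothesis with $|\bar f_1|>C_*/M$. By Proposition C.1 and Lemma B.2, each frame passes with probability at most $1/10$.

Long segments may make the frames dependent, so we divide them into three groups. List the frames that meet at least two segments. Those in odd positions depend on disjoint sets of segments, and hence pass independently. The same holds for those in even positions.

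The third group consists of frames inside a single segment. These have no live block, so $S(y)>2$ surely, because $S(y)\le2$ implies (C.1). Given the contexts, they pass independently, each with probability at most $1/20$.

By Hoeffding's inequality, a group of $n'$ frames has more than $n'/10+n_t/10$ passes with probability at most $e^{-n_t/50}$. The hypothesis is thus confirmed with probability at most
$$3e^{-n_t/50}\le3\big(\delta/(Kt)\big)^{20}.$$

At most $18K^3t^7$ hypotheses are listed at time $t$. By a union bound, with probability $1-\delta$ every confirmed hypothesis has $|\bar f_1|\le C_*/M$. On this event, the recommended arm $x$ satisfies
$$\mu_{x'}-\mu_x=2(a_1+\bar f_1)\le2(a_1+C_*/M)\le\varepsilon\qquad\text{for all }x'\ne x.$$

**Part II: Sample complexity.** Let $t\ge t_0:=C_1H\ln(KH/\delta)$ be a power of two, where $C_1$ is a large universal constant chosen after $C_0$. For each $x'\ne x^*$, define a hypothesis for $(x^*,x')$ as follows.

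- The witness $z$ has variance $\sigma^2$.
- The values $a_1,a_2$ are $-\Delta_{x'}/2$ and $\mu_z$, rounded down to $t^{-1}\mathbb Z$.
- The values $b,g$ are $\sigma_{x'}^2/4$ and $\sigma^2$, rounded up to $t^{-1}\mathbb Z$.
- $M=\lceil2C_*/r_{x'}\rceil$, and $\ell\in[L_{\max},2L_{\max}]$ is a multiple of $3h$.
- $J$ is the least even integer that is at least $C_0\big(g/v+M\sigma_{x'}^2+(D/v+dM)/\ell\big)$.

This hypothesis is admissible, and $2(a_1+C_*/M)\le-\Delta_{x'}+r_{x'}=\varepsilon$. Moreover $|\bar f|\le2/t$ and $H\ge c\max\{M,1/\sigma^2\}$, so Proposition D.1 applies.

Since $M/v\le M^{3/2}/g+M^{1/2}/g^2$ and $g\ge\sigma^2$, the frame length satisfies
$$2MJ\ell\le CC_0\Big((L_{\max}g+D)\frac Mv+(L_{\max}\sigma_{x'}^2+d)M^2\Big)\le CC_0H .$$
The hypothesis is therefore listed at time $t$. By Hoeffding's inequality, it fails to be confirmed with probability at most $e^{-n_t/50}$.

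A union bound over $x'$ gives $\mathbb P[\tau>t]\le\delta/t^2$ for every power of two $t\ge t_0$. This proves the high-probability bound. Summing over these $t$ gives $\mathbb E\tau\le2t_0+\sum_t2t\cdot t^{-2}\le2t_0+2$. ∎

## F Analysis of the Lower Bound: Proof of Theorem 4.1

Put
$$\alpha=8\varepsilon,\qquad q'=q+\alpha\le\tfrac12,\qquad\rho=\alpha/q',\qquad\omega=\min\{q,\alpha\}.$$
Then $(1-\rho)q'=q$. If we keep the two context vectors and let $I\sim\mathrm{Bern}(q')$, the only $\varepsilon$-best arm is $+1$.

The law of $x_tY_t$ does not depend on the arm, so the algorithm is a randomized function of the sequence $(x_tY_t)$. Let $\nu_s=(1-s)\nu_0+s\nu_1$ be the law of this sequence on one segment of length $L$ with $I\sim\mathrm{Bern}(s)$. For blocks of $JL$ steps, define
$$\mathsf P=\nu_q^{\otimes J},\qquad\mathsf R=(1-\rho)\nu_{q'}^{\otimes J}+\rho\,\nu_0^{\otimes J}.$$

**Step 1: Change of measure.** Let $\mathcal A$ be the event that the algorithm stops within $M$ blocks and recommends $-1$. For $F\subseteq\{1,\dots,M\}$, consider the instance with parameter $q'$ in which each maximal run of blocks in $F$ is a single segment. All other segments have length $L$. The number of runs is $n(F)\le\min\{|F|,M-|F|+1\}$.

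With probability $(1-q')^{n(F)}$, all runs have $I=0$. Conditionally on this, the blocks are independent, with law $\nu_0^{\otimes J}$ in $F$ and $\nu_{q'}^{\otimes J}$ outside $F$. Under this conditional law, the PAC property bounds the probability of $\mathcal A$ by $\delta(1-q')^{-n(F)}$.

Now put each block in $F$ independently with probability $\rho$. Since $\rho q'=\alpha$ and $(1-\rho)q'=q$, averaging gives
$$\mathsf R^{\otimes M}(\mathcal A)\le\delta\min\{(1+2\alpha)^M,\ 2(1+2q)^M\}\le2\delta e^{2M\omega}. \tag{F.1}$$
For $q=0$ we have $\mathsf R=\mathsf P$ and $\omega=0$. Letting $M\to\infty$ and adding the error probability $\delta$ proves Remark 4.2.

Suppose that $\mathbb P[\tau\le MJL]\ge1/2$ on $\Lambda_{q,L}$. Then $\mathsf P^{\otimes M}(\mathcal A)\ge0.4$. Data processing, the bound $\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2$, and (F.1) give, for $\delta\le1/100$,
$$M\big(\mathrm{KL}(\mathsf P\|\mathsf R)+\omega\big)\ge\tfrac16\ln(1/\delta).$$
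Take the largest $M$ that violates this inequality. Since $\omega\le8\varepsilon_0$ is small, rounding costs only a constant factor. We obtain
$$\mathrm{KL}(\mathsf P\|\mathsf R)\le C\omega\quad\Longrightarrow\quad\mathbb P\Big[\tau\ge\frac{cJL}{\omega}\ln\frac1\delta\Big]\ge\frac12 . \tag{F.2}$$

**Step 2: Two divergence bounds.** Let $\Psi=d\mathsf R/d\mathsf P$. If $\Psi\ge1/2$ everywhere, then
$$\mathrm{KL}(\mathsf P\|\mathsf R)=\mathbb E_{\mathsf P}[\Psi-1-\ln\Psi]\le\mathbb E_{\mathsf P}\min\{(\Psi-1)^2,\Psi\}. \tag{F.3}$$

Write $d\nu_s/d\nu_q=1+(s-q)\chi$ and $\mathcal I=\mathbb E_{\nu_q}\chi^2$. Then $\Psi=\mathbb E_\xi\prod_{j\le J}(1+\xi\chi_j)$, where $\xi$ equals $\alpha$ with probability $1-\rho$ and $-q$ otherwise. We have $\mathbb E\xi=0$ and $\mathbb E\xi^2=q\alpha$. If $q\ge\alpha$, then $|\mathbb E\xi^i|\le q^{i-1}\alpha$ for $i\ge2$, so
$$\mathbb E_{\mathsf P}(\Psi-1)^2=\sum_{i\ge2}\binom Ji\mathcal I^i(\mathbb E\xi^i)^2\le(J\mathcal Iq\alpha)^2e^{J\mathcal Iq^2}. \tag{F.4}$$

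**Step 3: Noiseless returns.** First let $q\le\sqrt\alpha$, and take $J=\lfloor\alpha^{-1/2}\rfloor$. Let $Z$ count the length-$L$ pieces of the block with $I=1$. When $Z=0$, Jensen's inequality gives $\Psi\ge1$. When $Z\ge1$,
$$\Psi=\Big(\frac{q'}q\Big)^{Z-1}\Big(1-\frac\alpha{1-q}\Big)^{J-Z}\ge1-2J\alpha\ge\frac12 .$$
So (F.3) applies.

If $q\ge\alpha$, use (F.4) with $\mathcal I\le2/q$ and $Jq\le1$. It gives $\mathrm{KL}(\mathsf P\|\mathsf R)\le C\alpha$.

If $q<\alpha$, then $J^2qq'/2\le q$, and we split (F.3) according to $Z$.

- The event $Z\ge2$ contributes at most $\mathsf R(Z\ge2)\le J^2qq'/2\le q$.
- On $Z=1$ we have $1-2J\alpha\le\Psi\le1$. This contributes at most $Jq(2J\alpha)^2\le4q$.
- For $Z=0$, we have $\mathsf R(Z=0)\le1-Jq+J^2qq'/2\le\mathsf P(Z=0)+q$ and $\mathsf P(Z=0)\ge1/2$. This contributes at most $2q^2$.

In both cases (F.2) gives the lower bound $cL\ln(1/\delta)/(\omega\sqrt\alpha)$. This proves (a) for $q\le\sqrt\alpha$, where the term $q/\varepsilon^2$ is at most $C\varepsilon^{-3/2}$.

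If $q>\sqrt\alpha$, the term $q/\varepsilon^2$ dominates. Compare with the instance that has parameter $q'$ and unchanged changepoints. It gives $\mathcal A$ probability at most $\delta$, and the divergence per segment is $\mathrm{kl}(q,q')\le2\alpha^2/q$. The data processing argument of Step 1 gives $\tau\ge cLq\alpha^{-2}\ln(1/\delta)$ with probability at least $1/2$.

**Step 4: Binary returns.** Here $L=2$ and $\alpha\le q\le\sqrt\alpha$. Each of the four outcomes of a segment has probability at least $1/16$, so $|\chi|\le16$. Take $J=\lfloor1/(q\sqrt\alpha)\rfloor$, so that $Jq^2\le1$.

For small $\varepsilon_0$ we have $|\xi\chi|\le1/2$. Jensen's inequality, together with $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, gives
$$\ln\Psi\ge-256Jq\alpha\ge-256\sqrt\alpha\ge-\ln2 .$$
By (F.3) and (F.4), $\mathrm{KL}(\mathsf P\|\mathsf R)\le C(Jq\alpha)^2\le C\alpha$. Then (F.2) gives $\tau\ge cq^{-1}\alpha^{-3/2}\ln(1/\delta)$ with probability at least $1/2$, which is (b). ∎
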